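\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newcommand{\upr}[1]{\overline{P}\!\left( #1 \right)}
\newcommand{\ex}[2]{E_{#1}\!\left[ #2 \right]}
\newcommand{\lex}[1]{\underline{E}\!\left[ #1 \right]}
\newcommand{\uex}[1]{\overline{E}\!\left[ #1 \right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\im}{\mathrm{i}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}

\title{Laws of Large Numbers and Central Limit Theorems
       under Factorization of Upper Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many laws of large numbers for upper expectations rest on one consequence
of epistemic irrelevance: the upper expectation of a product of nonnegative
functions of distinct variables is at most the product of their upper
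expectations. We determine what this inequality yields by itself in two
settings. For uniformly bounded variables in a Banach space, each with a
precise mean and a finite-dimensional range, it yields Hoeffding's
inequality and laws of large numbers if and only if the space has a
separating polynomial. An infinite-dimensional $L^p$, $1\le p<\infty$,
qualifies exactly when $p$ is an even integer. For every credal set on a
finite space, we prove a central limit theorem for functions with precise
expectation under the largest factorizing model. The limit is the upper
envelope of the distributions that satisfy Wald's identity, and it can
differ from Peng's $G$-normal limit. When the credal set has nonempty
interior and the relevant variance is positive, the limiting upper tail is
the Chernoff bound itself.
\end{abstract}

\section{Introduction}
\label{section:Introduction}

The subject of this paper is the following assumption on variables
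$X_1,\dots,X_n$ and an upper expectation $\overline{E}$:
\begin{equation}
\label{equation:F}
\uex{\prod_{i=1}^n f_i(X_i)} \leq \prod_{i=1}^n \uex{f_i(X_i)}
\quad \mbox{for all bounded } f_i \geq 0.
\end{equation}
When it holds we say that the variables {\em factorize}. For a single
probability measure this is stochastic independence. For a set of measures
it follows from epistemic irrelevance, and also from stochastic independence
under each measure. It refers neither to conditioning nor to an ordering of
the variables.

Building on work by De Cooman and Miranda \cite{CM}, Cozman
\cite[Theorem 1]{Cozman} showed that Assumption (\ref{equation:F}) is all
that Hoeffding's inequality requires. If the $X_i$ are real,
$\sup X_i - \inf X_i \leq B_i$ and $\gamma_n = \sum_i B_i^2$, then
\begin{equation}
\label{equation:Cozman}
\upr{\sum_{i=1}^n (X_i - \uex{X_i}) \geq \epsilon}
\leq e^{-2\epsilon^2/\gamma_n}.
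\end{equation}
From close variants of the assumption, Chen, Wu and Li \cite{CWL} obtained a
strong law for unbounded variables. Zhang \cite{Zhang} found the sharp moment
condition and a law of the iterated logarithm, and called for a study of
limit theorems under (\ref{equation:F}). In these results factorization
gives the kind of conclusion that irrelevance gives through martingales.
One would like to know whether the limit theory of upper expectations ever
needs more than factorization, and what is true when nothing more is assumed.

There are two classical tests. The first is the law of large numbers for
bounded centered vectors. For independent vectors it holds exactly in
$B$-convex spaces \cite{Beck}, and for martingale differences exactly in
superreflexive spaces \cite{Pisier75}. Both classes contain $L^p$ for
$1<p<\infty$, and martingales satisfy Hoeffding's inequality in $L^p$ for
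$2 \leq p < \infty$ \cite{Pinelis}. The second test is the central limit
theorem. Under sequential independence, with precise means and imprecise
variances, the limit is Peng's $G$-normal distribution \cite{Peng}. Chen and
Epstein \cite{CE} treat imprecise means, also in a sequential model.

We find the counterparts of these theorems under factorization, and they
are different.
\begin{itemize}
\item For uniformly bounded centered variables with finite-dimensional
ranges, factorization implies a law of large numbers exactly in the Banach
spaces that have a {\em separating polynomial}
(Theorems \ref{theorem:Hoeffding} and \ref{theorem:LLN}). In those spaces
Hoeffding's inequality holds. In every other space, averages of factorizing
variables in the unit ball can have expected norm arbitrarily close to one.
So the law holds in $\ell_2$ and $\ell_4$, and fails in $\ell_3$.
\item For any credal set on a finite space, and sums of functions with
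precise expectation, the only constraints that factorization leaves in the
limit are the law of large numbers and Wald's identity
(Theorem \ref{theorem:CLT}). A limit distribution can have an atom even
though the lower variance is positive.
\item For a credal set with nonempty interior on a finite space, the
Gaussian tail is replaced by $e^{-x^2/(2\sigma^2)}$, provided the relevant
variance $\sigma^2$ is positive (Theorem \ref{theorem:Chernoff}). In
particular, Expression (\ref{equation:Cozman}) is asymptotically attained.
\end{itemize}

Section \ref{section:Basics} links factorization to multiplicative systems.
For real multiplicative systems, exponential bounds go back to Azuma
\cite{Azuma}, and the easy half of Theorem \ref{theorem:CLT} adapts McLeish's
product argument \cite{McLeish}. In Banach spaces, Beck and Warren
\cite{BW} studied the pairwise version of the condition. The first step of
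Theorem \ref{theorem:Hoeffding} uses M\"obius inversion as Pisier did for
$p$-orthogonal sums \cite{Pisier00}. To our knowledge, the main results,
namely the characterization in Theorem \ref{theorem:LLN} and the attainment
of all the limits in Theorem \ref{theorem:CLT}, are new.

\section{Expectations, factorization, and multiplicative distributions}
\label{section:Basics}

An expectation functional $E_P$ is a positive linear functional on bounded
real variables with $E_P[1]=1$. Countable additivity is not assumed. A
{\em credal set} is a nonempty set of such functionals. Its supremum and
infimum are $\overline{E}$ and $\underline{E}$, and $\overline{P}$ is the
restriction of $\overline{E}$ to indicators. We write $X_{1:n}$ for
$X_1,\dots,X_n$ and $S_n$ for their sum. An infinite sequence factorizes when
every initial segment does. For a measure $\mu$ on a finite set, possibly
complex, $\mu(f)$ means $\sum_x \mu(x) f(x)$.

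\subsection{Irrelevance and the largest factorizing set}

Epistemic irrelevance is stated in \cite{Cozman} for every event $A$ defined
by $X_{1:i-1}$. It gives $\ex{P}{f(X_i) 1_A} \leq \uex{f(X_i)} P(A)$ for every
$P$ in the credal set. By linearity and uniform approximation, $1_A$ can be
replaced by any bounded nonnegative function of $X_{1:i-1}$, and induction
gives (\ref{equation:F}). Disintegrability is not needed for this step.
Forward factorization \cite{CM} and the factorisation properties of
\cite{CMZ} allow a factor to change sign, and should not be confused with
(\ref{equation:F}).

Let $K$ be a nonempty closed convex set of distributions on a finite set
$\X$, and put $\overline{E}_K[f] = \max_{\mu \in K} \mu(f)$. Define
$K^{(n)}$ as the set of all distributions $P$ on $\X^n$ such that
\[
\ex{P}{\prod_{i=1}^n f_i(X_i)} \leq \prod_{i=1}^n \overline{E}_K[f_i]
\quad \mbox{for all } f_i \geq 0.
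\]
This set contains all products of elements of $K$. Hence its marginals are
$K$, and its upper expectation satisfies (\ref{equation:F}) with equality.
It contains every factorizing credal set with marginals $K$. So a bound
follows from factorization and these marginals exactly when it holds on
$K^{(n)}$.

\subsection{Centered variables}

Let $V$ be a real Banach space. {\em Throughout the paper, a variable with
values in $V$ is bounded and ranges in a finite-dimensional subspace, which
may change from one variable to the next.} Simple variables, those with
finitely many values, are the main example. A variable $X$ is {\em centered}
if $\lex{\xi(X)} = \uex{\xi(X)} = 0$ for all $\xi \in V^*$.

A function $q(x_{1:n})$ is {\em multi-affine} if it is affine in each
argument. Equivalently, $q = \sum_{I \subseteq \{1,\dots,n\}} M_I$, where
$M_I$ is a multilinear form in $(x_i)_{i \in I}$ and $M_\emptyset = q(0)$.
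Say that $P$ is {\em multiplicative} if
\begin{equation}
\label{equation:Multiplicative}
\ex{P}{q(X_{1:n})} = q(0) \quad \mbox{for every multi-affine } q.
\end{equation}

\begin{Lemma}
\label{lemma:Multiplicative}
(i) If centered variables factorize, every $P$ in the credal set is
multiplicative.
(ii) Let $\X_1,\dots,\X_n$ be nonempty finite symmetric subsets of $V$. Under
the set of all multiplicative distributions on $\prod_i \X_i$, the
coordinates are centered and satisfy (\ref{equation:F}) with equality.
\end{Lemma}
{\em Proof.}
(i) Take a nonempty $I$ and $\xi_i \in V^*$, scaled so that
$|\xi_i(X_i)| \leq 1$. For every choice of signs $\varepsilon_i$,
factorization gives
$E_P[\prod_{i \in I} (1+\varepsilon_i \xi_i(X_i))] \leq 1$.
These numbers average to one over the signs, so each equals one. Multiplying
by $\prod_{i\in I} \varepsilon_i$ and averaging again, we get
$E_P[\prod_{i \in I} \xi_i(X_i)] = 0$. On finite-dimensional spaces such
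products span the multilinear forms.

(ii) A multiplicative distribution has mean-zero marginals, and any product
of mean-zero distributions is multiplicative. So $\uex{f_i(X_i)}$ is the
maximum of $\mu(f_i)$ over mean-zero $\mu$ on $\X_i$. By linear programming
duality there is an affine $a_i$ with $a_i \geq f_i$ on $\X_i$ and
$a_i(0) = \uex{f_i(X_i)}$. For $f_i \geq 0$ and multiplicative $P$,
\[
E_P\Big[\prod_i f_i(X_i)\Big] \leq E_P\Big[\prod_i a_i(X_i)\Big]
= \prod_i a_i(0).
\]
A product of maximizing marginals gives equality.
$\Box$

\section{Variables in Banach spaces}
\label{section:Banach}

A {\em polynomial} on $V$ is a finite sum of functions
$x \mapsto M(x,\dots,x)$, with each $M$ a bounded multilinear form. It is
{\em separating} if it vanishes at the origin and is at least one on the unit
sphere. The notion is due to Kurzweil. For $1 \leq p < \infty$, the space
$\ell_p$ has a separating polynomial if and only if $p$ is an even integer
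\cite{Kurzweil}, \cite[Chapter V]{DGZ}. The same then holds for every
infinite-dimensional $L^p$, because it contains $\ell_p$, and $\int x^p$ is
separating when $p$ is even.

\subsection{Concentration inequalities}

The proof below bounds the norm of a sum by a multi-affine function, whose
expectation is known from (\ref{equation:Multiplicative}). It then multiplies
such bounds over the blocks of a random partition.

\begin{Theorem}
\label{theorem:Hoeffding}
Suppose $V$ has a separating polynomial. There is $c>0$, depending only on
$V$, such that the following holds. If centered variables $X_1,\dots,X_n$
with finite-dimensional ranges factorize, $\|X_i\| \leq B_i$, and
$\gamma_n = \sum_i B_i^2 > 0$, then for all $\epsilon>0$,
\begin{equation}
\label{equation:Hoeffding}
\upr{\|S_n\| \geq \epsilon} \leq 2 e^{-c\epsilon^2/\gamma_n}.
\end{equation}
\end{Theorem}
{\em Proof.}
Write a separating polynomial as $p_1+\dots+p_d$, with $p_j$ homogeneous of
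degree $j$, and let $m = 2 \cdot d!$. At each point of the unit sphere some
$|p_j|$ is at least $1/d$. So $\sum_j (d\,p_j)^{m/j}$ is homogeneous of
degree $m$ and at least one on the sphere. Thus there is a bounded
$m$-linear form $M$ with $M(x,\dots,x) \geq \|x\|^m$ for all $x$.

Fix $I \subseteq \{1,\dots,n\}$ with
$\gamma_I = \sum_{i \in I} B_i^2 > 0$. For $\|x_i\| \leq B_i$, put
$s_I = \sum_{i \in I} x_i$ and
\[
D_I = \sum_{i_1,\dots,i_m \in I \mbox{ \scriptsize distinct}}
      M(x_{i_1},\dots,x_{i_m}).
\]
This function is multi-affine and vanishes at the origin. For a partition
$\pi$ of $\{1,\dots,m\}$, let $T_\pi$ be the analogous sum over all tuples
that are constant on each block of $\pi$. M\"obius inversion gives
\[
D_I = \sum_\pi T_\pi \prod_{b \in \pi} (-1)^{|b|-1}(|b|-1)!.
\]
The partition into singletons contributes $M(s_I,\dots,s_I)$. Any other
partition has $j \leq m-2$ singletons, and summing over their indices puts
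$s_I$ in those $j$ positions. Since
$\sum_{i \in I} B_i^{|b|} \leq \gamma_I^{|b|/2}$ when $|b| \geq 2$, we get
$|T_\pi| \leq \|M\| \, \|s_I\|^j \gamma_I^{(m-j)/2}$. With
$u = \|s_I\|/\sqrt{\gamma_I}$,
\[
D_I/\gamma_I^{m/2} \geq u^m - C \sum_{j=0}^{m-2} u^j \geq u - A,
\]
where $C$ and $A \geq 1$ depend only on $m$ and $\|M\|$. Hence the
multi-affine function $q_I = A\sqrt{\gamma_I} + D_I/\gamma_I^{(m-1)/2}$ of
$(x_i)_{i \in I}$ satisfies
\begin{equation}
\label{equation:Majorant}
q_I \geq \|s_I\|, \qquad q_I(0) = A \sqrt{\gamma_I}.
\end{equation}
When $\gamma_I = 0$ we take $q_I = 0$.

Let $k \geq 1$ be an integer with $\epsilon \geq 17 A \sqrt{k\gamma_n}$, and
put $a = A\sqrt{\gamma_n/k}$. Split $\{1,\dots,n\}$ into sets
$I_1,\dots,I_k$, possibly empty, and define
\[
H(x_{1:n}) = \prod_{j=1}^k \left( 1 + \|s_{I_j}\|/a \right).
\]
The sets are disjoint, so $\prod_j (1+q_{I_j}/a)$ is multi-affine. By
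Lemma \ref{lemma:Multiplicative} and (\ref{equation:Majorant}), every $P$ in
the credal set satisfies
\[
\ex{P}{H} \leq \prod_{j=1}^k \left(1 + A\sqrt{\gamma_{I_j}}/a\right)
\leq \left(1 + A\sqrt{\gamma_n/k}\,/a\right)^k = 2^k.
\]

Now assign each index to one of the $k$ sets, uniformly and independently,
and let $\widetilde{H}$ be the average of $H$ over the assignments. Fix a
point whose total sum $s$ has $\|s\| \geq \epsilon$, and take $\xi \in V^*$
of norm one with $\xi(s) = \|s\|$. Under the random assignment,
$\xi(s_{I_j})$ has mean at least $\epsilon/k \geq 17a$ and variance at most
$\gamma_n/k \leq a^2$. By Chebyshev's inequality, $\|s_{I_j}\| \geq 15a$ with
probability at least $3/4$. So the average of $\ln H$ is at least
$(3k/4)\ln 16$, and Jensen's inequality gives $\widetilde{H} \geq 8^k$ at
this point. As $E_P[\widetilde{H}] \leq 2^k$, Markov's inequality yields
$P(\|S_n\| \geq \epsilon) \leq 4^{-k}$.

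Finally, let $y = \epsilon^2/(289A^2\gamma_n)$. If $y \geq 1$, the choice
$k = \lfloor y \rfloor$ gives the bound $2^{1-y}$. If $y<1$, that bound is
trivial.
$\Box$

The restriction on ranges can be dropped if $V$ is separable with the bounded
approximation property, as $L^p[0,1]$ is, and the credal set consists of
countably additive Borel measures. Apply the theorem to $R_k X_i$, where the
$R_k$ are uniformly bounded finite-rank operators tending pointwise to the
identity, and use Fatou's lemma. Only the value of $c$ changes.

\subsection{Laws of large numbers}

We next show that a separating polynomial is necessary even for the weak law.
By duality, any nontrivial bound on the expected norm of an average comes
from a multi-affine majorant, and its diagonal is the required polynomial.

\begin{Theorem}
\label{theorem:LLN}
For a real Banach space $V \neq \{0\}$, the following are equivalent. In
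(b)--(d) the variables are centered, have finite-dimensional ranges, and
factorize.
\begin{itemize}
\item[(a)] $V$ has a separating polynomial.
\item[(b)] There is $c>0$ such that Expression (\ref{equation:Hoeffding})
holds whenever $\|X_i\| \leq B_i$.
\item[(c)] For every sequence with $\|X_i\| \leq 1$ and every $\epsilon>0$,
there is $N$ such that for all $N'$,
\[
\upr{\exists n \in [N,N+N'] : \|S_n\| \geq \epsilon n} < \epsilon.
\]
\item[(d)] For every sequence with $\|X_i\| \leq 1$ and every $\epsilon>0$,
$\upr{\|S_n\| \geq \epsilon n} \rightarrow 0$.
\end{itemize}
If these statements fail, there are simple centered variables with
$\|X_i\| \leq 1$ that satisfy (\ref{equation:F}) with equality and
$\limsup_n \uex{\|S_n\|/n} = 1$.
\end{Theorem}
{\em Proof.}
Theorem \ref{theorem:Hoeffding} says that (a) implies (b). Summing
$2e^{-c\epsilon^2 n}$ over $n \geq N$ shows that (b) implies (c), and (c)
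implies (d). It remains to construct the sequence in the last statement when
(a) fails, because that sequence violates (d).

Suppose (a) fails. We claim that for every $n$ and $\theta \in (0,1)$ there
are a finite symmetric subset $\X$ of the unit ball and a multiplicative $P$
on $\X^n$ with $\ex{P}{\|S_n\|} > \theta n$.

Assume this is false for some $n$ and $\theta$. For each $\X$, the
maximization of $\ex{P}{\|S_n\|/n}$ subject to
(\ref{equation:Multiplicative}) is a feasible finite linear program with
value at most $\theta$. Its dual provides a multi-affine function
$q^{\X} = \sum_I M_I^{\X}$ on $(\mathrm{span}\,\X)^n$ such that
\begin{equation}
\label{equation:Dual}
q^{\X}(0) \leq \theta, \qquad
q^{\X}(x_{1:n}) \geq \Big\| \frac{1}{n} \sum_{i=1}^n x_i \Big\|
\quad \mbox{on } \X^n.
\end{equation}
For $x_{1:n} \in \X^n$, the value of $M_I^{\X}$ is the average over signs of
\[
q^{\X}(\varepsilon_1 x_1,\dots,\varepsilon_n x_n)
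\prod_{i \in I} \varepsilon_i .
\]
The first factor is nonnegative and its average is $q^{\X}(0)$. Therefore
$|M_I^{\X}| \leq 1$ on $\X^I$, whatever the dimension of the span of $\X$.

Order the sets $\X$ by inclusion. By Tychonoff's theorem, along a subnet
every $M_I^{\X}$ converges at every tuple from the unit ball. The identities
that express multilinearity pass to the limit. So the limits extend to
multilinear forms on $V$ of norm at most one. Their sum $q$ satisfies
(\ref{equation:Dual}) on the whole unit ball. In particular,
$q(x,\dots,x) - q(0) \geq 1-\theta$ when $\|x\|=1$. Dividing by $1-\theta$
gives a separating polynomial, a contradiction. The claim follows.

For each $k \geq 2$, apply the claim with $n = k!$ and $\theta = 1-1/k$, and
place the resulting blocks one after another. This defines finite symmetric
sets $\X_1,\X_2,\dots$. Take the credal set of all distributions on
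$\prod_i \X_i$ whose finite marginals are multiplicative. By
Lemma \ref{lemma:Multiplicative}, the coordinates are centered and satisfy
(\ref{equation:F}) with equality. The product of the block distributions is
multiplicative, so it belongs to this set. The blocks before the $k$th have
total length $o(k!)$. Hence, under the product, the expectation of
$\|S_n\|/n$ tends to one along the ends of the blocks.
$\Box$

No intermediate rate of convergence occurs. This contrasts with martingale
differences, whose rate in $\ell_p$ is $n^{1/p-1}$ for $1<p<2$.

With imprecise means, a law of large numbers should place the average near
the set of possible means. In finite dimension this follows from
(\ref{equation:Cozman}), applied along a finite net of directions. It fails
in every infinite-dimensional space, however small the imprecision.

\begin{Example}
Let $V$ be infinite-dimensional, fix $k$ and $n$, and put $d = k^n$.
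Dvoretzky's theorem \cite{Dvoretzky} gives distinct unit vectors
$e_1,\dots,e_d$ with $\|\sum_j a_j e_j\| \leq 2 (\sum_j a_j^2)^{1/2}$. Let
$K$ consist of the distributions on these vectors with no mass above $1/k$.
Each has a mean of norm at most $2/\sqrt{k}$.

For $f \geq 0$, let $u$ be the $k$th largest of the values $f(e_j)$, and let
$b = \sum_j (f(e_j)-u)_+$. Then $\overline{E}_K[f] = u + b/k$, and the
binomial theorem gives
\[
\frac{1}{d} \sum_{j=1}^d f(e_j)^n \leq u^n + \frac{(u+b)^n - u^n}{k^n}
\leq (u+b/k)^n.
\]
By H\"older's inequality, $K^{(n)}$ contains the distribution under which
$X_1 = \dots = X_n$ is uniform on the $e_j$. Under it, $\|S_n/n\| = 1$ with
probability one. Such blocks can be concatenated as in the last proof.
\end{Example}

\section{Central limit theorems on finite spaces}
\label{section:CLT}

Fix a nonempty closed convex set $K$ of distributions on a finite set $\X$.
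Discard the points of upper probability zero, so that every element of the
relative interior $\mathrm{ri}\,K$ has full support. Let $\ell_1,\dots,\ell_d$
be a basis of
\[
L = \{ f : \mu(f) = 0 \mbox{ for all } \mu \in K \}.
\]
Up to additive constants, these are the functions with precise expectation.
Write $\ell = (\ell_1,\dots,\ell_d)$ and $\Sigma_\mu = \mu(\ell\ell^T)$. The
matrix $\Sigma_\mu$ is positive definite for $\mu \in \mathrm{ri}\,K$.

To show that a distribution lies in $K^{(n)}$, it is enough to test factors
$f \geq 0$ with $\overline{E}_K[f] = 1$. Call these factors
{\em normalized}. They are uniformly bounded. For such an $f$ put
\[
r(f) = 1 - \min_{\mu \in K} \mu(f) \in [0,1].
\]
We need two facts. First, given $\mu \in \mathrm{ri}\,K$, there is
$\beta>0$ such that $\mu \in \beta\mu' + (1-\beta)K$ for every $\mu' \in K$.
Hence
\begin{equation}
\label{equation:Slack}
\mu(f) \leq 1 - \beta\, r(f).
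\end{equation}
Second, there are $\lambda \in \R^d$ and a function $h$ such that
\begin{equation}
\label{equation:Split}
f = 1 + \lambda \cdot \ell - h, \quad 1 + \lambda \cdot \ell \geq 0, \quad
|\lambda| \leq C, \quad \max |h| \leq C\, r(f),
\end{equation}
where $C$ does not depend on $f$. Indeed, the seminorm
$\max_{\mu \in K} |\mu(\cdot)|$ has kernel $L$ and takes the value $r(f)$ at
$f-1$. So $f-1$ is uniformly within $C' r(f)$ of some $\lambda \cdot \ell$.
Dividing $\lambda$ by $1 + C' r(f)$ makes $1+\lambda\cdot\ell$ nonnegative
and changes it by $O(r(f))$.

\subsection{Precise expectations}

Assume $d \geq 1$. Let $\hat\mu_n$ be the empirical distribution of
$X_{1:n}$, and let
\[
G_n = \frac{1}{\sqrt{n}} \sum_{j=1}^n \ell(X_j).
\]
A distribution $W$ of a pair $(G,\mu) \in \R^d \times K$ is a {\em Wald
distribution} if
\begin{equation}
\label{equation:Wald}
\ex{W}{\exp\left( \lambda \cdot G
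   - \tfrac{1}{2} \lambda^T \Sigma_\mu \lambda \right)} = 1
\quad \mbox{for all } \lambda \in \R^d.
\end{equation}
This is the form of Wald's identity for stopped Brownian motion. It also
describes the limits of locally asymptotically quadratic experiments
\cite{LCY}. No filtration or stopping time is required here.

\begin{Theorem}
\label{theorem:CLT}
Let $\phi(s,\mu)$ be a continuous function of $s \in \R^d$ and of a
distribution $\mu$ on the finite set $\X$, bounded in absolute value by a
polynomial in $|s|$. Then
\[
\lim_{n \rightarrow \infty} \; \max_{P \in K^{(n)}}
   \ex{P}{\phi(G_n,\hat\mu_n)} = \sup_W \ex{W}{\phi(G,\mu)},
\]
where $W$ ranges over the Wald distributions on $\R^d \times K$.
\end{Theorem}
{\em Proof.}
Take $P_n \in K^{(n)}$. By Lemma \ref{lemma:Multiplicative}, the product
$\prod_j (1 + \lambda \cdot \ell(X_j)/\sqrt{n})$ has expectation one. For
fixed $\lambda$ and large $n$, this product equals
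\[
\exp\left( \lambda \cdot G_n
 - \tfrac{1}{2} \lambda^T \Sigma_{\hat\mu_n} \lambda + O(n^{-1/2}) \right)
\]
uniformly on $\X^n$. So each exponential moment of $G_n$ is bounded,
uniformly in $n$ and $P_n$. The distributions of $(G_n,\hat\mu_n)$ are
therefore tight, and by uniform integrability their limit points satisfy
(\ref{equation:Wald}). Expression (\ref{equation:Cozman}), applied to a
countable dense set of functions on $\X$, shows that $\mu \in K$ almost
surely under any limit point. This proves that the upper limit of the left
side is at most the right side.

Wald distributions also have uniformly bounded exponential moments, so for
the reverse inequality we may assume that $\phi$ is bounded. We must build
elements of $K^{(n)}$ that approximate a given Wald distribution. They have
to satisfy the identities (\ref{equation:Multiplicative}) for the vectors
$\ell(X_j)$ exactly. We achieve this with mixtures of complex product
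measures whose imaginary means cancel.

{\em The target.}
Lemma \ref{lemma:Approximation} in the Appendix shows that it is enough to
reach distributions of the following form. There are
$\mu_1,\dots,\mu_m \in \mathrm{ri}\,K$, with $\Sigma_a = \Sigma_{\mu_a}$, and
complex measures on $\R^d$,
\begin{equation}
\label{equation:Pi}
\pi_a(dt) = \frac{\delta_0(dt)}{m} + u_a(t)\,dt, \qquad
\sum_{a=1}^m \pi_a = \delta_0.
\end{equation}
Each $u_a$ is continuous with compact support, and
$u_a(-t) = \overline{u_a(t)}$. The bounded real functions
\begin{equation}
\label{equation:w}
w_a(z) = \int \exp\left( \im\, t \cdot z
      + \tfrac{1}{2} t^T \Sigma_a^{-1} t \right) \pi_a(dt)
\quad \mbox{satisfy} \quad \inf_z w_a(z) > 0.
\end{equation}
The distribution to be reached is
\begin{equation}
\label{equation:Target}
\sum_{a=1}^m w_a(\Sigma_a^{-1}s)\, N(0,\Sigma_a)(ds) \otimes \delta_{\mu_a}.
\end{equation}
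From now on $t$ ranges over a fixed ball that supports all the $\pi_a$.
Constants may depend on $K$ and on these data, but not on $n$, on $t$, or on
the factors being tested.

{\em The construction.}
The function $\Lambda_a(\theta) = \ln \mu_a(e^{\theta \cdot \ell})$ is
analytic near the origin of $\mathbb{C}^d$, where it has gradient zero and
Hessian $\Sigma_a$. So $\nabla \Lambda_a$ has a local analytic inverse
\[
\theta_a(y) = \Sigma_a^{-1} y + b_a(y) + O(|y|^3),
\]
with real Taylor coefficients and with $b_a$ homogeneous of degree two. For
large $n$, put $\theta = \theta_a(\im t/\sqrt{n})$ and
$\nu_{a,t}(x) = \mu_a(x) \exp(\theta \cdot \ell(x) - \Lambda_a(\theta))$.
This complex measure satisfies
\begin{equation}
\label{equation:Tilt}
\nu_{a,t}(1) = 1, \qquad \nu_{a,t}(\ell) = \im t/\sqrt{n}, \qquad
\nu_{a,t} = \mu_a + O(n^{-1/2}).
\end{equation}
Note that $\nu_{a,t}(\ell)$ does not depend on $a$. Define
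\[
P_a = \int \nu_{a,t}^{\otimes n}\, \pi_a(dt), \qquad P = \sum_{a=1}^m P_a.
\]
Replacing $t$ by $-t$ conjugates both $\nu_{a,t}$ and $\pi_a$, so each $P_a$
is real. By (\ref{equation:Pi}), the total mass of $P$ is one.

{\em Positivity and convergence.}
The density of $\nu_{a,t}^{\otimes n}$ with respect to $\mu_a^{\otimes n}$ is
$\exp(\sqrt{n}\,\theta \cdot G_n - n\Lambda_a(\theta))$. Since
$G_n/\sqrt{n}$ is bounded, the exponent equals
\[
\im\, t \cdot \Sigma_a^{-1} G_n + \tfrac{1}{2} t^T \Sigma_a^{-1} t
 - b_a(t) \cdot G_n/\sqrt{n} + O(n^{-1/2})
\]
uniformly on $\X^n$. So the density of $P_a$ is
$F_a(\Sigma_a^{-1}G_n, G_n/\sqrt{n}) + O(n^{-1/2})$, where
\[
F_a(z,y) = \int \exp\left( \im\, t \cdot z
  + \tfrac{1}{2} t^T \Sigma_a^{-1} t - b_a(t) \cdot y \right) \pi_a(dt).
\]
As $y \rightarrow 0$, $F_a(z,y)$ tends to $F_a(z,0) = w_a(z)$ uniformly in
$z$. As $|z| \rightarrow \infty$, $F_a(z,y)$ tends to $1/m$ uniformly for
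bounded $y$, by the Riemann--Lebesgue lemma applied to a compact subset of
$L^1$. Use the first fact when $|G_n| \leq n^{1/4}$ and the second otherwise.
We find that the density of $P_a$ is $w_a(\Sigma_a^{-1}G_n) + o(1)$,
uniformly on all of $\X^n$. By (\ref{equation:w}), for large $n$,
\begin{equation}
\label{equation:Dominated}
0 \leq P_a \leq C \mu_a^{\otimes n}.
\end{equation}
Thus $P$ is a probability distribution. The ordinary central limit theorem
and law of large numbers for each $\mu_a$ show that the distribution of
$(G_n,\hat\mu_n)$ under $P$ tends to (\ref{equation:Target}).

{\em Factorization.}
Take normalized factors $f_1,\dots,f_n$, and put $r_j = r(f_j)$ and
$r = \sum_j r_j$. Choose $\beta>0$ so that (\ref{equation:Slack}) holds for
every $\mu_a$. Then $\prod_j \mu_a(f_j) \leq e^{-\beta r}$. By
(\ref{equation:Dominated}),
$E_P[\prod_j f_j(X_j)] \leq C m e^{-\beta r}$, which is at most one when $r$
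exceeds a constant $r_0$.

Suppose $r \leq r_0$. Write $f_j = 1 + \lambda_j \cdot \ell - h_j$ as in
(\ref{equation:Split}), so that $\mu_a(f_j) = 1 - \mu_a(h_j)$. By
(\ref{equation:Tilt}),
\begin{align*}
\nu_{a,t}(f_j)
&= 1 + \im \lambda_j \cdot t/\sqrt{n} - \nu_{a,t}(h_j) \\
&= \left( 1 + \im \lambda_j \cdot t/\sqrt{n} \right)
   \left( \mu_a(f_j) + O(r_j/\sqrt{n}) \right).
\end{align*}
The first factors have modulus $1+O(1/n)$, so their product is bounded. As
$0 \leq \mu_a(f_j) \leq 1$ and $r \leq r_0$, the product of the second factors
is $\prod_j \mu_a(f_j) + O(r/\sqrt{n})$. Therefore
\[
E_P\Big[\prod_j f_j(X_j)\Big]
= \sum_{a=1}^m c_a \prod_j \mu_a(f_j) + O(r/\sqrt{n}),
\]
where
\[
c_a = \int \prod_j \left( 1 + \im \lambda_j \cdot t/\sqrt{n} \right) \pi_a(dt)
    = P_a\Big( \prod_j (1 + \lambda_j \cdot \ell(X_j)) \Big).
\]
The first formula for $c_a$ and (\ref{equation:Pi}) give $\sum_a c_a = 1$.
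The second gives $c_a \geq 0$. Consequently
\[
E_P\Big[\prod_j f_j(X_j)\Big] \leq e^{-\beta r} + C r/\sqrt{n}.
\]
For large $n$ this is at most one, simultaneously for all $r \in [0,r_0]$.
So $P \in K^{(n)}$ for all large $n$.
$\Box$

The limit can be computed explicitly in simple cases, and it is not the
martingale limit.

\begin{Example}
\label{example:Atom}
Let $\X \subset \R$, and let $L$ be spanned by $\ell(x) = x$. Suppose the
variances in $K$ fill $[\underline\sigma^2,\overline\sigma^2]$, with
$\tau = \overline\sigma^2 - \underline\sigma^2 > 0$. For instance, take the
symmetric distributions on $\{-1,0,1\}$ with variance at least $1/4$.

Put $T = \overline\sigma^2 - \Sigma_\mu \in [0,\tau]$. Expression
(\ref{equation:Wald}) says that $G + \sqrt{T} Z$ has distribution
$N(0,\overline\sigma^2)$, where $Z$ is an independent standard normal
variable. Let $p_u$ be the density of $N(0,u)$, and let
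$\alpha = \sqrt{\tau}/\overline\sigma$. One Wald distribution has
$(G,T) = (0,\tau)$ with probability $\alpha$. On the remaining event it has
$T=0$, and $G$ has the nonnegative density
$p_{\overline\sigma^2} - \alpha p_\tau$. So a limit of $S_n/\sqrt{n}$ can have
an atom of size $\sqrt{1 - \underline\sigma^2/\overline\sigma^2}$.

This distribution minimizes $E[|G|]$. Indeed, for $t>0$,
\[
E[|s + \sqrt{t} Z|] - |s| = \int_0^t p_u(s)\,du \leq 2t\,p_t(s),
\]
with equality at $s=0$. Under any Wald distribution,
$E[p_T(y-G) 1_{T>0}] \leq p_{\overline\sigma^2}(y)$ for almost all $y$, and
hence at $y=0$ by Fatou's lemma. So
$E[|G|] \geq \overline\sigma\sqrt{2/\pi} - 2\tau p_{\overline\sigma^2}(0)$,
with equality for the distribution above. Theorem \ref{theorem:CLT} gives
\[
\lim_{n \rightarrow \infty} \; \min_{P \in K^{(n)}}
  \ex{P}{\frac{|S_n|}{\sqrt{n}}}
= \sqrt{\frac{2}{\pi}} \; \frac{\underline\sigma^2}{\overline\sigma}.
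\]
Under the $G$-normal distribution, the lower expectation of a convex function
is its expectation under $N(0,\underline\sigma^2)$ \cite{Peng}. The
corresponding value is $\sqrt{2/\pi}\,\underline\sigma$, which is strictly
larger whenever $\underline\sigma>0$.
\end{Example}

\subsection{Imprecise expectations}

The remaining case is $L = \{0\}$, which means that $K$ has nonempty interior
in the simplex. Here no identity such as (\ref{equation:Wald}) is forced, and
the exponential Markov inequality loses nothing in the limit.

\begin{Theorem}
\label{theorem:Chernoff}
Suppose $K$ has nonempty interior in the simplex of distributions on the
finite set $\X$. Let $g$ be a real function on $\X$, and let $\sigma^2$ be
the largest variance of $g$ among the $\mu \in K$ with
$\mu(g) = \overline{E}_K[g]$. If $\sigma>0$, then for every $x \geq 0$,
\[
\lim_{n \rightarrow \infty} \; \max_{P \in K^{(n)}}
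P\left( \sum_{j=1}^n \left( g(X_j) - \overline{E}_K[g] \right)
        \geq x \sqrt{n} \right) = e^{-x^2/(2\sigma^2)}.
\]
\end{Theorem}
{\em Proof.}
Assume $\overline{E}_K[g] = 0$, and put $T = n^{-1/2}\sum_j g(X_j)$. For
$\lambda>0$, compactness of $K$ gives
\[
n\left( \overline{E}_K[e^{\lambda g/\sqrt{n}}] - 1 \right)
= \max_{\mu \in K} \left( \sqrt{n}\,\lambda\,\mu(g)
   + \tfrac{1}{2}\lambda^2 \mu(g^2) \right) + o(1)
\rightarrow \tfrac{1}{2} \lambda^2\sigma^2.
\]
Markov's inequality and factorization, with $\lambda = x/\sigma^2$, give the
upper bound for $x>0$. For $x=0$ it is trivial.

For the lower bound, let $\mu^*$ attain $\sigma^2$, take
$\mu_0 \in \mathrm{ri}\,K$, and put
\[
\mu_n = (1-n^{-3/4})\mu^* + n^{-3/4}\mu_0.
\]
Given $\delta \in (0,1)$, choose a Lipschitz function $w \geq 0$, supported
in $[x,x+\delta]$, with integral $(1-\delta)\sigma\sqrt{2\pi}$. For a
standard normal $Z$,
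\begin{equation}
\label{equation:Shift}
E[w(y+\sigma Z)] \leq 1-\delta \quad \mbox{for all } y \in \R.
\end{equation}
Under $\mu_n^{\otimes n}$, $T$ tends in distribution to $\sigma Z$. So
$\alpha_n = \mu_n^{\otimes n}(w(T))$ has a limit between
$(1-\delta)e^{-(x+\delta)^2/(2\sigma^2)}$ and $1-\delta$. For large $n$,
define the probability distribution
\[
P = w(T)\,\mu_n^{\otimes n} + (1-\alpha_n)\,\mu_0^{\otimes n}.
\]
It has $P(T \geq x) \geq \alpha_n$. Since $\delta$ is arbitrary, it is enough
to show that $P \in K^{(n)}$ for large $n$.

Take normalized factors $f_j$, with $r_j$ and $r$ as in the last proof. Let
$Q_j = f_j\mu_n/\mu_n(f_j)$, and let $Q$ be the product of the $Q_j$. As
$L=\{0\}$, (\ref{equation:Split}) gives $\max|f_j-1| \leq C r_j$. So $Q_j$ is
within $O(r_j)$ of $\mu_n$ in total variation. By (\ref{equation:Slack}) for
$\mu_0$,
\[
E_P\Big[\prod_j f_j(X_j)\Big]
\leq e^{-\beta r n^{-3/4}} \ex{Q}{w(T)} + (1-\alpha_n) e^{-\beta r}.
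\]
Choose $r_0$ with $e^{-\beta r_0} \leq \delta/2$, and consider three ranges.
\begin{itemize}
\item If $r \geq n^{7/8}$, both terms tend to zero uniformly.
\item If $r_0 \leq r < n^{7/8}$, the variance of $T$ under $Q$ is
$\sigma^2 + O(n^{-1/8})$. The Berry--Esseen theorem and
(\ref{equation:Shift}) give $\ex{Q}{w(T)} \leq 1-\delta+o(1)$ uniformly. The
total is at most $1-\delta/2+o(1)$.
\item If $r<r_0$, couple each $Q_j$ with $\mu_n$. Since $w$ is Lipschitz,
$\ex{Q}{w(T)} \leq \alpha_n + Cr/\sqrt{n}$. The total is at most
$1 - (1-\alpha_n)(1-e^{-\beta r}) + Cr/\sqrt{n}$, where eventually
$1-\alpha_n \geq \delta/2$.
\end{itemize}
In each range the total is at most one once $n$ exceeds a threshold that does
not depend on the factors.
$\Box$

Take variables with values $0$ and $1$, where the probability of $1$ ranges
over $[a,1/2]$ for some $a<1/2$. With $\epsilon = x\sqrt{n}$ and
$\gamma_n=n$, Theorem \ref{theorem:Chernoff} shows that the left side of
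(\ref{equation:Cozman}) under $K^{(n)}$ tends to the right side, $e^{-2x^2}$.
For martingales, Hoeffding's bound can be improved by a factor of order $1/x$
\cite{Bentkus}. Under the hypothesis of Cozman's theorem it cannot be improved
by any factor at this scale.

\section{Discussion}

Factorization and epistemic irrelevance give the same laws of large numbers
for bounded real variables, but they have different limit theories. For
centered variables the reason can be seen in
Lemma \ref{lemma:Multiplicative}. Under irrelevance, a linear gamble on $X_i$
has zero expectation even when its stake is an arbitrary function of the
past. Factorization guarantees this for multi-affine stakes, and in general
for no others. The smoothness that martingales require of a norm then becomes
an algebraic requirement, and of the martingale structure only Wald's identity
survives in the limit.

Theorem \ref{theorem:LLN} also describes a known class of spaces in
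probabilistic terms. Deville \cite{Deville} proved that a Banach space
containing no copy of $c_0$ has a separating polynomial if and only if it has
a $C^\infty$ Fr\'echet smooth bump function. Among such spaces,
$C^\infty$ smoothness is thus equivalent to the law of large numbers under
factorization, just as superreflexivity is equivalent to the law for
martingales.

Some questions remain. Theorems \ref{theorem:CLT} and \ref{theorem:Chernoff}
use the finiteness of $\X$ through (\ref{equation:Slack}) and
(\ref{equation:Split}). They also leave out functions with imprecise
expectation when $L \neq \{0\}$. Finally, we do not know whether
Theorem \ref{theorem:Hoeffding} extends to all countably additive
distributions in spaces without the bounded approximation property.

\appendix

\section{An auxiliary approximation}

\begin{Lemma}
\label{lemma:Approximation}
Every Wald distribution on $\R^d \times K$ is a weak limit of distributions of
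the form (\ref{equation:Target}), with $\mu_a \in \mathrm{ri}\,K$ and with
$\pi_a$, $u_a$ and $w_a$ as described in (\ref{equation:Pi}) and
(\ref{equation:w}).
\end{Lemma}
{\em Proof.}
We make four successive approximations. The {\em spectrum} of a function is
the support of its Fourier transform, in the sense of distributions.

{\em Moving inside $K$.}
Take $\mu_0 \in \mathrm{ri}\,K$ and an independent $G_0$ with distribution
$N(0,\Sigma_{\mu_0})$. The pair
$(\sqrt{1-\eta}\,G + \sqrt{\eta}\,G_0,\ (1-\eta)\mu + \eta\mu_0)$
satisfies (\ref{equation:Wald}), and it tends to $(G,\mu)$ as
$\eta \rightarrow 0$. So we may assume that $\mu$ lies in a compact set
$K' \subset \mathrm{ri}\,K$.

Change coordinates from $s$ to $z = \Sigma_\mu^{-1}s$. Let $\varphi_\mu$ be
the density of $N(0,\Sigma_\mu^{-1})$, and write the given distribution as
$\varphi_\mu(z)\,\omega(dz,d\mu)$. Then (\ref{equation:Wald}) becomes
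\begin{equation}
\label{equation:Tiling}
\int \varphi_\mu(\lambda - z)\, \omega(dz,d\mu) = 1
\quad \mbox{for all } \lambda \in \R^d.
\end{equation}
In particular, $\omega(B \times K')$ is bounded uniformly over unit balls $B$.

{\em Smoothing.}
Convolve $(1+|z|)^{-d-1}$ with a nonzero nonnegative Schwartz function of
compact spectrum, and normalize. The result is a probability density $k$ with
compact spectrum that lies between two positive multiples of
$(1+|z|)^{-d-1}$. Its rescalings have the same properties. Let $\omega_k$ be
the convolution of $\omega$ with $k$ in the variable $z$. It satisfies
(\ref{equation:Tiling}), so $\varphi_\mu(z)\,\omega_k$ is a probability
distribution. As $k$ is rescaled to concentrate at the origin, this
distribution tends to $\varphi_\mu(z)\,\omega$ vaguely, and hence weakly.

Fix such a $k$, with spectrum in the ball of radius $R$. Since
$k(z-y) \leq C(1+|y|)^{d+1}k(z)$, every Schwartz function $u$ satisfies
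\begin{equation}
\label{equation:Relative}
|k * u| \leq C\, k \int (1+|y|)^{d+1} |u(y)|\,dy.
\end{equation}

{\em Finitely many values of $\mu$.}
Let $\psi$ be real, even, smooth and compactly supported, and equal to one on
the ball of radius $R+2$. Let $\kappa_\mu$ be the real Schwartz function with
Fourier transform $\psi(t)\exp(\frac{1}{2}t^T\Sigma_\mu^{-1}t)$. Then
$\int \kappa_\mu = 1$ and $k * \kappa_\mu * \varphi_\mu = k$. The map
$(\mu',\mu) \mapsto \kappa_{\mu'} * \varphi_\mu$ is continuous from the
compact set $K' \times K'$ into the Schwartz space.

Given $\eta \in (0,1)$, we can therefore use (\ref{equation:Relative}) to
partition $K'$ into Borel sets $C_1,\dots,C_m$ of diameter at most $\eta$,
with points $\mu_a \in C_a$, such that
\[
|k * \kappa_{\mu_a} * \varphi_\mu - k| \leq \eta\, k
\quad \mbox{for all } \mu \in C_a.
\]
Define
\[
\rho_a(\lambda) = \int_{\R^d \times C_a}
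   (k * \varphi_\mu)(\lambda - z)\, \omega(dz,d\mu), \qquad
v_a = \kappa_{\mu_a} * \rho_a.
\]
The $\rho_a$ are continuous and nonnegative, they sum to one by
(\ref{equation:Tiling}), and their spectra lie in the ball of radius $R$. The
bounded function $v_a$ lies between $1-\eta$ and $1+\eta$ times the density of
$\omega_k(\cdot \times C_a)$. In particular $v_a \geq 0$. The measure
\[
\sum_{a=1}^m v_a(z)\,\varphi_{\mu_a}(z)\,dz \otimes \delta_{\mu_a}
\]
has total mass $\sum_a \rho_a(0) = 1$. As $\eta \rightarrow 0$, it tends to
$\varphi_\mu(z)\,\omega_k$ vaguely, and hence weakly. Fix the partition.

{\em Localizing.}
Take a Schwartz function $\chi$ with $0 \leq \chi \leq 1 = \chi(0)$ and
spectrum in the unit ball. The squared modulus of the Fourier transform of a
smooth probability density with small support will do. For
$\epsilon,\delta \in (0,1)$, put $\chi_\epsilon(\lambda) =
\chi(\epsilon\lambda)$ and
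\[
\rho_a' = \frac{1}{m}
  + (1-\delta)\,\chi_\epsilon \left( \rho_a - \frac{1}{m} \right).
\]
These real functions sum to one. Each $\rho_a' - 1/m$ is integrable, with
spectrum in the ball of radius $R+1$. By Fourier inversion,
$\rho_a'(\lambda) = \int e^{\im t \cdot \lambda}\pi_a(dt)$, with $\pi_a$ and
$u_a$ as described in (\ref{equation:Pi}). The function $w_a$ of
(\ref{equation:w}) is then $\kappa_{\mu_a} * \rho_a'$. Since $\chi_\epsilon$
has Lipschitz constant $O(\epsilon)$, uniformly on $\R^d$,
\[
w_a = (1-\delta)\,\chi_\epsilon\, v_a
   + \frac{1 - (1-\delta)\chi_\epsilon}{m} + O(\epsilon)
\geq \frac{\delta}{m} - O(\epsilon).
\]
So $\inf w_a > 0$ for small $\epsilon$. Letting $\epsilon \rightarrow 0$ and
then $\delta \rightarrow 0$, the functions $w_a$ tend to $v_a$ pointwise and
boundedly. Finally, $w_a(z)\varphi_{\mu_a}(z)\,dz$ becomes
$w_a(\Sigma_a^{-1}s)\,N(0,\Sigma_a)(ds)$ in the coordinate $s = \Sigma_a z$.
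$\Box$

\end{document}
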